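# PUSHDOWN POLICIES WITHOUT RECALL FOR THE INFINITE-ARMED BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

A bandit has infinitely many Bernoulli arms, whose parameters $\theta$ are i.i.d. and nondegenerate, with essential supremum $c$. We ask when a randomized automaton with one stack can attain the average reward $c$ without recalling an arm. Provided that the stack is cleared at each change of arm, or that $\theta$ is bounded away from 0 and 1, this is possible if and only if some moment of $1/(c-\theta)$ is infinite, and then one counter suffices. Under the same proviso, a given automaton is optimal for only finitely many values of $c$ among distributions with no gap immediately below $c$. The proviso cannot be dropped. We construct a single pushdown automaton that is optimal, whatever $c$ may be, whenever $P\{\theta\le t\}/t$ has a finite positive limit as $t\downarrow0$. It uses the worst arms as auxiliary memory.

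## 1. INTRODUCTION

A player has an endless supply of Bernoulli arms, with unknown success probabilities drawn independently from a distribution $F$. The current arm may be exchanged for a new one at any time, but it cannot be recalled afterward. The aim is a long-run proportion of successes equal to $c$, the essential supremum of $F$. Herschkorn, Peköz, and Ross [8] showed that leaving the $i$th arm after $i$ consecutive failures achieves this for every $F$. They also gave stationary policies for known $F$, which take a simpler form when some moment of $\xi=(1-\theta/c)^{-1}$ is infinite.

A finite automaton with two counters can run their first policy: one counter holds the length of the current run of failures, and the other holds $i$ minus that length. We ask how much survives with one counter or, more generously, one stack.

No policy with one stack is optimal for every $F$. Moreover, the moment condition, a convenience in [8], turns out to be an exact boundary. If some moment of $\xi$ is infinite, a stationary policy with one counter is optimal. If all moments are finite, every policy that clears its stack between arms fails, even one designed for $F$. When $\theta$ is bounded away from 0 and 1, keeping the stack does not help. When arms near 0 are plentiful, however, it helps greatly: one fixed automaton is optimal for every $F$ that has a positive continuous density near 0. Thus, adding bad arms can turn an impossible problem into a solvable one.

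Berry, Chen, Zame, Heath, and Shepp [1] obtained finite-horizon rates for the infinite-armed problem with known $F$. Bandits with restricted memory go back to Robbins [11]. Cover and Hellman [4] determined the best performance of a finite automaton on two arms, and Liu and Halpern [9] showed that finite automata cannot be optimal on all finite-armed bandits. Mossel and Peres [10] proved that a pushdown automaton tossing one coin can simulate only algebraic functions of its bias. The underlying polynomial equations were developed for probabilistic pushdown systems by Esparza, Kučera, and Mayr [5] and Etessami and Yannakakis [6]. Brázdil, Kiefer, Kučera, and Hutařová Vařeková [3] bounded the tails of the running times of such systems.

We borrow the algebraic method of [5, 6, 10] to analyze a single arm. It does not suffice when the stack passes from arm to arm, because the equations then involve integrals against an arbitrary $F$. For that case we use compact operators.

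Section 2 gives the one-counter policy, Section 3 the necessary condition, and Section 4 the policy that exploits bad arms.

We take $F$ to be nondegenerate throughout and set $\xi=\infty$ when $\theta=c$. Let $c_-$ be the essential supremum of $\theta$ on $\{\theta<c\}$, so that $c_-=c$ unless $F$ has a gap immediately below $c$. A policy is *optimal* if its average reward tends to $c$ almost surely. By the strong law for martingales, it suffices that, for each $a<c$, the proportion of pulls on arms with $\theta\le a$ tend to 0 almost surely. The letters $C$, $K$, and $\varepsilon$ denote positive constants that may change from line to line.

A *pushdown policy* has a finite set $Q$ of states and a stack of symbols from a finite alphabet. Initially the stack holds only a bottom marker, which is never removed. The *head* $(q,X)$, consisting of the state and the top symbol, prescribes one of three kinds of move:

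- A *pull* of the current arm, followed by a state $q_1$ on success or $q_0$ on failure.
- A *switch* to a new arm, followed by a state $q'$.
- An *internal* move, which draws $(q',w)$ from a fixed distribution, enters $q'$, and replaces $X$ by the word $w$ of length at most two (written top symbol first).

Only pulls take time, and we require that infinitely many occur almost surely. To *pop* $X$ is to bring the stack below the height that $X$ occupies. The policy *clears its stack* if only the marker is present whenever it switches. A *one-counter policy* has just one symbol besides the marker.

## 2. A ONE-COUNTER POLICY FOR A KNOWN DISTRIBUTION

**THEOREM 1:** *Suppose that $E\xi^k=\infty$ for a positive integer $k$. Then the following stationary one-counter policy is optimal. Set the counter to 1 for each new arm. After a pull with outcome $y\in\{0,1\}$, draw a sign that equals $+1$ with probability $(1+c-y)/2$ and $-1$ otherwise. After each group of $k$ pulls, subtract the product of the $k$ signs from the counter. Switch when the counter reaches 0.*

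**PROOF:** Finitely many states suffice to hold the position in the group and the partial product. Given $\theta$, the signs are independent with mean $c-\theta$, so the counter is a simple random walk with drift $-(c-\theta)^k$. The number $\tau$ of pulls on an arm is therefore finite almost surely, and
$$E[\tau\mid\theta]=k(c-\theta)^{-k}.$$
Hence $E\tau=\infty$, whereas $E[\tau;\theta\le a]\le k(c-a)^{-k}$ for $a<c$. By the strong law of large numbers, the proportion of pulls on arms with $\theta\le a$ tends to 0. ■

This policy retains nothing from discarded arms. It does require the exact value of $c$ and an infinite moment. We next show that, under mild provisos, both requirements are inherent in the use of one stack.

## 3. A NECESSARY CONDITION

**THEOREM 2:** *For each pushdown policy there is a finite set $\Sigma\subset[0,1]$ with the following property. Suppose that the policy clears its stack or that $F$ is concentrated on an interval $I=[\delta,1-\delta]$ with $\delta>0$. If*

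(a) *$[c_-,c]$ contains no point of $\Sigma$, or*

(b) *every moment of $\xi$ is finite,*

*then the limit superior of the expected average reward is less than $c$. In particular, the policy is not optimal.*

**PROOF OF THEOREM 2:** Introduce an alarm that rings just before each pull, independently, with probability $s\in(0,\frac12]$. Let $\Theta$ be the parameter of the current arm at the first ring. We shall bound $c-E\Theta$ away from zero uniformly in $s$.

Start the automaton at the head $h=(q,X)$ with an arm of parameter $\theta$. Stop it as soon as $X$ is popped, a switch occurs, or the alarm rings. Let $P_{qXu}(\theta,s)$ be the probability that it stops by popping $X$ and entering state $u$. Let $r_h(\theta,s)$ be the probability that it stops by a ring.

**LEMMA 1:** *There are a finite set $\Sigma\supset\{0,1\}$ and constants $C,K$, depending only on the policy, such that the following holds with $d(\theta)=\operatorname{dist}(\theta,\Sigma)$. For each component $J$ of $[0,1]\setminus\Sigma$ and each head $h$ with $r_h\not\equiv0$, there is a number $e$ for which*
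$$C^{-1}d(\theta)^Ks^e\le r_h(\theta,s)\le C\,d(\theta)^{-K}s^e\qquad(\theta\in J,\ 0<s\le\tfrac12).$$

**PROOF OF LEMMA 1:** We use the following standard facts (see, e.g., [2]). Sets defined by first-order formulas over the reals are semialgebraic, and on the line they are finite unions of points and intervals. A semialgebraic function satisfies a nontrivial polynomial equation. In one variable, it is continuous off a finite set and has a convergent Puiseux expansion on each side of every point.

Condition on the first move. At a pull head,
$$P_{qXu}=(1-s)[\theta P_{q_1Xu}+(1-\theta)P_{q_0Xu}],$$
$$r_{qX}=s+(1-s)[\theta r_{q_1X}+(1-\theta)r_{q_0X}].$$
At a switch head both quantities vanish. At an internal head they are the averages of $P_{q'wu}$ and $r_{q'w}$ over $(q',w)$. For the empty word these are $1_{\{q'=u\}}$ and $0$, while
$$P_{q'YZu}=\sum_vP_{q'Yv}P_{vZu},\qquad r_{q'YZ}=r_{q'Y}+\sum_vP_{q'Yv}\,r_{vZ}.$$
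Induction on the number of moves shows that $(P,r)$ is the least nonnegative solution of this polynomial system. Thus $P$ and $r$ are semialgebraic in $(\theta,s)$. This argument also covers $s=0$.

If $r_h\not\equiv0$, a pull head can be reached from $h$ by internal moves alone, without popping $X$. So $r_h\ge\varepsilon s$ for all $\theta$. For each $\theta$ there is then a rational $e(\theta)$ such that $r_h(\theta,s)/s^{e(\theta)}$ has a finite positive limit as $s\downarrow0$.

Let $\Phi(\theta,s,r_h)=0$ be a nontrivial polynomial equation. For all but finitely many $\theta$, the polynomial $\Phi(\theta,\cdot,\cdot)$ is nonzero, and two of its monomials $s^ir_h^j$ must have the same order as $s\downarrow0$. Hence $e(\theta)$ takes finitely many values. Its level sets are semialgebraic, so it is piecewise constant.

On each piece, the supremum and infimum of $r_h(\theta,s)/s^e$ over $s$ are finite, positive, semialgebraic functions of $\theta$. Put the endpoints of the pieces and the discontinuities of these functions into $\Sigma$. Their Puiseux expansions at the points of $\Sigma$ give the bounds. ■

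If the stack is kept, a new arm may pop symbols left by its predecessors. This can act as a test that favors good arms, and we must bound its selectivity. Assume for the moment that $F$ is concentrated on $I$.

For a triple $i=(q,X,u)$, start at $(q,X)$ with an arm of parameter $x\in I$. Let $T_i(x,B)$ be the probability that $X$ is popped after at least one switch, that the state is then $u$, and that the arm then current has its parameter in $B$. Define $T_i^s\le T_i$ by requiring also that the alarm has not rung.

Call $i$ *possible* if some finite sequence of moves pops $X$ in this way. For other triples, $T_i=0$. A fixed sequence of moves has probability bounded below, uniformly over parameters in $I$ and over $s\le\frac12$. Hence
$$T_i^s(x,B)\ge\varepsilon F(B)\qquad\text{for all possible }i.\tag{1}$$

**LEMMA 2:** *If $F$ is concentrated on $I$ and $c_-=c$, there are $a<c$, $C$, and $K$ such that, for all $i$ and all $x\in I$,*
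$$T_i(x,d\theta)\le C(c-\theta)^{-K}F(d\theta)\qquad\text{on }(a,c).$$

**PROOF OF LEMMA 2:** There is no alarm in this proof. Write $P_{qXu}(\theta)$ for $P_{qXu}(\theta,0)$, and extend the notation to words by matrix multiplication.

Start as in the definition of $T_i$. Each switch before $X$ is popped leaves a configuration $(q',w)$, where $w$ is the part of the stack at or above the original height. Let $V_i(x;\theta)$ be the expected sum of $P_{q'wu}(\theta)$ over these switches. Decomposing according to the last switch gives
$$T_i(x,d\theta)=V_i(x;\theta)F(d\theta).\tag{2}$$
Let $V^{(n)}$ count only switches among the first $n$ moves, so that $V^{(n)}\le n$ and $V^{(n)}\uparrow V$.

Call a head *live* if a switch can be reached from it without popping its symbol. Choose $N$ and $\varepsilon$ so that, for all $x,\theta\in I$, a live head leads to a switch within $N$ moves with probability at least $\varepsilon$, and $V_i^{(N)}\ge\varepsilon$ for every possible $i$.

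Fix $\theta\in I$ and put $M=P(\theta)$. We work with bounded Borel functions $f_i(x)$ of a possible triple $i$ and a point $x\in I$, under the supremum norm, and set $f_i=0$ for other triples. Define a function $g$ and positive operators $D,H$ by the following table. It gives their values at $i=(q,X,u)$ and $x$ according to the first move; internal moves are averaged.

| First move | $g$ | $Df$ | $Hf$ |
|---|---|---|---|
| switch | $M_{q'Xu}$ | $0$ | $\int f_{q'Xu}\,dF$ |
| pull | $0$ | $xf_{q_1Xu}(x)+(1-x)f_{q_0Xu}(x)$ | $0$ |
| $w$ empty | $0$ | $0$ | $0$ |
| $w=Y$ | $0$ | $f_{q'Yu}(x)$ | $0$ |
| $w=YZ$ | $0$ | $\sum_v[f_{q'Yv}(x)M_{vZu}+P_{q'Yv}(x)f_{vZu}(x)]$ | $\sum_v\int T_{q'Yv}(x,dy)f_{vZu}(y)$ |

In the last row, the first term accounts for switches made before $Y$ is popped. The other two account for later switches, according to whether $Y$ was popped with the original arm or with a new one. With $L=D+H$, conditioning on the first move gives
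$$V=g+LV,\qquad V^{(n)}\le V^{(n+1)}\le g+LV^{(n)}.\tag{3}$$
Note that $H$ does not depend on $\theta$, and that $D$ depends on it only through $M$.

*The operator $1-D$ is invertible.* Let $n_{qX}(x)$ be the expected number of visits to live heads until the first switch or the popping of $X$. By the choice of $N$, it is at most $N/\varepsilon$. It satisfies $n=1_{\text{live}}+\bar Dn$, where $\bar D$ is defined like $D$ with the last index omitted, its entry for $w=YZ$ being
$$n_{q'Y}(x)+\sum_vP_{q'Yv}(x)\,n_{vZ}(x).$$
For $f\ge0$, put $\bar f_{qX}=\sum_uf_{qXu}$. Since $\sum_uM_{vZu}\le1$, we have $\overline{Df}\le\bar D\bar f$. Possible triples have live heads, so
$$G:=\sum_{j\ge0}D^j1\le|Q|N/\varepsilon=:C_1.$$
Now $G\ge1$ and $DG=G-1\le(1-1/C_1)G$, so $D$ has spectral radius less than 1. The inverse of $1-D$ is therefore positive, with norm at most $C_1$. This argument applies to any substochastic matrices $M$.

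*The operator $H$ is compact.* Decompose each $T_{q'Yv}(x,\cdot)$ according to the configuration $\kappa$ just after the first switch. Given $\kappa$, what follows does not depend on $x$. The probability of $\kappa$ is either zero for all $x\in I$ or positive for all $x\in I$.

For each height up to that of $\kappa$, the last visit to that height before the switch was at a live head. By Markov's inequality, the word in $\kappa$ has length greater than $m$ with probability at most $C_1/m$. Dropping these configurations gives an operator $H_m\le H$ with $\|H-H_m\|\le C_1/m$. For each $i$, it has the form of a finite sum
$$(H_mf)_i(x)=\sum_\alpha\pi_\alpha(x)\lambda_\alpha(f),\tag{4}$$
where $0<\pi_\alpha\le1$ on $I$ and each $\lambda_\alpha$ is integration against a finite measure. Thus $H$ is a norm limit of operators of finite rank.

*The operator $1-L$ is invertible for $F$-almost every $\theta$.* Fix $x_0\in I$. By (2), for almost every $\theta$ all the numbers $V_i(x_0;\theta)$ are finite. For such $\theta$, the inequality $H_mV\le V$ and (4) show that every $\lambda_\alpha(V)$ is finite, so $H_mV$ is bounded. Applying $(1-D)^{-1}$ to the inequality in (3) gives
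$$\|V^{(n)}\|\le C_1\bigl(1+\|H_mV\|\bigr)+\frac{C_1^2}{m}\|V^{(n)}\|.$$
Taking $m\ge2C_1^2$ and letting $n\to\infty$ shows that $V$ is bounded. Iterating (3) gives $V\ge V^{(N)}+L^NV$, whence
$$L^NV\le(1-\varepsilon/\|V\|)V.$$
As $V\ge\varepsilon$, the spectral radius of $L$ is less than 1, and $V=(1-L)^{-1}g$.

*The inverse has at most a pole at $c$.* The entries of $M=P(\theta)$ are bounded and semialgebraic. Just below $c$, they are therefore convergent power series in $t=(c-\theta)^{1/\ell}$ for some integer $\ell$. This extends $D$ to an analytic family $D(t)$ on a complex disk about 0. The matrices $M$ at $t=0$ are substochastic, so $1-D(t)$ is invertible on a smaller disk. There,
$$1-L(t)=\bigl(1-D(t)\bigr)\bigl(1-A(t)\bigr),\qquad A(t)=\bigl(1-D(t)\bigr)^{-1}H.$$

The analytic Fredholm theorem [12] states that, for an analytic family $A(t)$ of compact operators on a Banach space, with $t$ in a connected open set, $1-A(t)$ either is nowhere invertible or has a meromorphic inverse. Because $c_-=c$, every interval $(c-\eta,c)$ has positive mass, so the preceding step excludes the first alternative. Hence $\|(1-L(t))^{-1}\|$ is bounded by a power of $1/|t|$ for small $t\ne0$. Since $\|g\|\le1$, the lemma follows from (2). ■

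We resume the proof of Theorem 2. Say that an arm makes an *entry* when it is selected, and again whenever the stack falls lower than at any earlier time in that arm's tenure. Let $\nu_h(B)$ be the expected number of entries at head $h$, before the ring, by arms with parameter in $B$. Decomposing according to the last entry gives
$$P\{\Theta\in B\}=\sum_h\int_Br_h(\theta,s)\,\nu_h(d\theta).\tag{5}$$

Entries of the first kind contribute a multiple of $F$ to $\nu_h$. If the policy clears its stack, there are no others. Otherwise, an entry of the second kind uncovers a symbol $Z$ that was covered by a unique earlier move with $w=YZ$. Such a move produces an entry exactly when $Y$ is popped after at least one switch. By the Markov property, $\nu_h$ is therefore a mixture, with nonnegative weights, of $F$ and the measures $T_i^s(x,\cdot)$ with $i$ possible. Let $\nu$ denote any one of the measures in this mixture.

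In case (a), let $J$ be the component containing $[c_-,c]$, and choose $a\in J$ with $a<c_-$. Then $d$ is bounded below on $[a,c]$.

In case (b), $F$ has no atom at $c$, and $c_-=c$. Let $J$ be the component containing an interval $(c-\eta,c)$. Choose $a<c$ in $J$, close enough to $c$ for Lemma 2 to apply if the stack is not cleared. Then $d(\theta)\ge\varepsilon(c-\theta)$ on $(a,c)$. All negative powers of $c-\theta$ are $F$-integrable, and $\nu$ has no atom at $c$ by (2).

In both cases, with $K$ as in Lemma 1, we obtain
$$\int_{(a,c]}d^{-K}\,d\nu\le C$$
uniformly in $\nu$ and $s$. Choose a compact $B\subset(a,c)$ with $F(B)>0$. By (1), $\nu(B)\ge\varepsilon F(B)$. For each $h$ with $r_h\not\equiv0$, Lemma 1 now yields
$$\int_{(a,c]}r_h\,d\nu\le Cs^e\le C'\int_Br_h\,d\nu.$$
By (5), $P\{\Theta>a\}\le C'P\{\Theta\in B\}$. With $b=\max B<c$, it follows that $P\{\Theta\le b\}\ge1/(1+C')$. Thus $c-E\Theta\ge\eta_0$ for some $\eta_0>0$ and all $s\le\frac12$.

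Finally, let $R_n$ be $cn$ minus the expected number of successes in $n$ pulls. Its increments lie in $[0,1]$, so
$$\eta_0\le\sum_{j\ge1}s(1-s)^{j-1}(R_j-R_{j-1})\le sR_n+e^{-sn}.$$
Taking $s=n^{-1}\log(2/\eta_0)$ shows that $\liminf R_n/n>0$. ■

Theorems 1 and 2 combine to give the characterization.

**COROLLARY:** *For nondegenerate $F$, the following are equivalent:*

(i) *some moment of $\xi$ is infinite;*

(ii) *some stationary one-counter policy that retains nothing from discarded arms is optimal;*

(iii) *some pushdown policy that clears its stack is optimal.*

*If $\theta$ is bounded away from 0 and 1, these are also equivalent to the existence of any optimal pushdown policy.*

By part (a) of Theorem 2, every pushdown policy fails on all nondegenerate distributions carried by a closed interval that misses its set $\Sigma$. The two counters in the universal policy of [8] therefore cannot be replaced by one stack.

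For an automaton that never uses its stack, we may take $\Sigma=\{0,1\}$. Indeed, the number $\tau$ of pulls before the next switch is either infinite with positive probability for all $\theta\in(0,1)$ or has finite mean for all such $\theta$. If $r_h\not\equiv0$, we have accordingly $P\{\tau=\infty\}\le r_h\le1$ or $\varepsilon s\le r_h\le sE\tau$, where the probability and the mean are rational functions of $\theta$. Hence a finite automaton can be optimal in just two cases. One is that $c=1$ and some moment of $\xi$ is infinite, which is the case that [8] solves with a fixed run of failures. The other is that $F$ is carried by $\{0,c\}$, where it suffices to pull each arm once and keep the first that succeeds.

## 4. A POLICY THAT EXPLOITS THE WORST ARMS

The proviso in Theorem 2 may look technical, but without it both conclusions fail. An arm with tiny $\theta$ can write a long block on the stack, and erasing that block tends to select another arm with comparably tiny $\theta$. We use a relay of such arms to prepare a test whose length is roughly the logarithm of the prize for passing it. The relay rests on the scale invariance of the overshoot of a heavy-tailed renewal process, familiar from the Dynkin–Lamperti theorem [7, Sect. XIV.3].

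Call two successive pulls a *trial*, and call the trial a *hit* if both succeed. The policy uses symbols $\mathsf R,\mathsf U,\mathsf W$ and runs in cycles, each starting with a cleared stack and a new arm.

1. Pull the arm in groups of four, pushing an $\mathsf R$ for each group, up to and including the first group of four successes. This arm is the first *writer*.
2. Push a $\mathsf U$. With probability $\frac12$, end the cycle. Otherwise make one trial on the writer, and go to step 4 if it is a hit. If it is not, make further trials, pushing a $\mathsf W$ for each, up to and including the first hit. Then switch.
3. Pop a $\mathsf W$. If none remains, the current arm becomes the writer; return to step 2. Otherwise make a trial, switch if it is a hit, and repeat step 3.
4. Switch to a new arm, the *candidate*. Pop the $\mathsf U$'s, pulling once for each. Any failure ends the cycle.
5. Pull the candidate, and then push or pop an $\mathsf R$ with equal probabilities. Repeat until no $\mathsf R$ remains, and end the cycle.

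**THEOREM 3:** *This pushdown policy is optimal for every $F$ such that $P\{\theta\le t\}/t$ has a finite positive limit as $t\downarrow0$.*

**PROOF OF THEOREM 3:** Let $\mu$ be the distribution of $\theta^2$, so that $\mu[0,x]\sim C_0\sqrt x$ as $x\downarrow0$ for some $C_0>0$.

A writer with hit probability $p$ leaves a geometric number of $\mathsf W$'s, so each pop in step 3 is the last with probability $p$. A new arm with hit probability $x$ therefore becomes the writer with probability $p/(p+x-px)$. If it does not, the situation renews. The hit probabilities of successive writers thus have the transition operator
$$\Lambda f(p)=\int\frac{f(x)\,\mu(dx)}{p+x-px}\Big/\int\frac{\mu(dx)}{p+x-px}.$$
For $|\sigma|<\frac12$, integration by parts and dominated convergence give, as $p\downarrow0$,
$$\int\frac{x^\sigma\mu(dx)}{p+x-px}\sim\frac{C_0}{2}\,p^{\sigma-1/2}\int_0^\infty\frac{y^{\sigma-1/2}}{1+y}\,dy=\frac{\pi C_0\,p^{\sigma-1/2}}{2\cos\pi\sigma}.$$
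Consequently,
$$(\Lambda x^\sigma)(p)\sim\frac{p^\sigma}{\cos\pi\sigma}.\tag{6}$$
Also, $\Lambda x^\sigma$ is bounded when $p$ is bounded away from 0.

We may draw the candidate's parameter $\theta$ in advance. Let $\varphi_\theta(p)$ be the probability of reaching step 5, given $\theta$ and the first writer's hit probability $p$. It is nondecreasing in $\theta$. Each visit to step 2 requires one favorable coin toss and one more success from the candidate, so
$$\varphi_\theta=\mathcal A\varphi_\theta,\qquad\text{where }\ \mathcal Af(p)=\frac\theta2\,\bigl[p+(1-p)\Lambda f(p)\bigr].$$

**LEMMA 3:** *Let $0<\theta\le1$ and $\sigma(\theta)=\pi^{-1}\arccos(\theta/2)$. If $0<\sigma<\sigma(\theta)<\sigma'<\frac12$, then for some $C$,*
$$C^{-1}p^{\sigma'}\le\varphi_\theta(p)\le Cp^\sigma\qquad(0<p\le1).$$

**PROOF OF LEMMA 3:** We have $\cos\pi\sigma'<\theta/2<\cos\pi\sigma$. By (6), there is $p_0\in(0,1)$ such that, for $p<p_0$,
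$$\frac\theta2\bigl[p+(\Lambda x^\sigma)(p)\bigr]\le p^\sigma,\qquad\frac\theta2(1-p)(\Lambda x^{\sigma'})(p)\ge p^{\sigma'}.$$
Put $f(p)=(p/p_0)^\sigma$ and $g(p)=(\theta p_0/2)p^{\sigma'}$. Below $p_0$ we have $\mathcal Af\le f$ and $\mathcal Ag\ge g$. On $[p_0,1]$ we have
$$g\le\theta p/2\le\varphi_\theta\le1\le f.$$
Since $\mathcal A\varphi_\theta-\mathcal Af\le\frac12\sup(\varphi_\theta-f)^+$, the finite number $\sup(\varphi_\theta-f)^+$ is at most half of itself. Thus $\varphi_\theta\le f$, and in the same way $g\le\varphi_\theta$. ■

To finish the proof of Theorem 3, fix $0<a<b<c$. The function $\sigma(\cdot)$ is strictly decreasing, so we may choose $\sigma$, $\sigma'$, and $\gamma$ with
$$\sigma(b)<\sigma'<\sigma<\sigma(a),\qquad\gamma':=\frac{1+2\sigma'}8<\gamma<\frac{1+2\sigma}8<\frac14.$$
Let $Y$ count all pulls in a cycle except those made in step 5 on a candidate with $\theta>a$. We claim that $EY^\gamma<\infty$. Since $y\mapsto y^\gamma$ is subadditive, we may treat the steps separately. Write $\theta_0$ for the parameter of the first writer, and note that $E\theta_0^{-\beta}<\infty$ for every $\beta<1$.

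Step 1 takes $4\rho$ pulls, where the number $\rho$ of $\mathsf R$'s is geometric with parameter $\theta_0^4$. By Jensen's inequality, $E\rho^\gamma\le E\theta_0^{-4\gamma}<\infty$.

Let $p_n$ be the hit probability of the $n$th writer. The pulls in steps 2–4 attributable to this writer number at most five times a geometric variable with parameter $p_n$. Set
$$m_n=E\bigl[p_n^{-1/4};\ \text{there is an }n\text{th writer}\bigr].$$
Since $1/\cos(\pi/4)<\frac32$, (6) gives $(\Lambda x^{-1/4})(p)\le\frac32p^{-1/4}+C$. The coin toss in step 2 then gives
$$m_{n+1}\le\tfrac34m_n+C2^{-n}.$$
As $m_1=E\theta_0^{-1/2}<\infty$, the sum of the $m_n$ is finite. By subadditivity and Jensen's inequality, the total duration of steps 2–4 has a finite moment of order $\frac14$.

In step 5, the time $\tau$ that a simple symmetric random walk takes to go from $\rho$ to 0 satisfies, by the reflection principle,
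$$C^{-1}\min(1,\rho/\sqrt n)\le P\{\tau>n\mid\rho\}\le C\min(1,\rho/\sqrt n).\tag{7}$$
Hence $E[\tau^\gamma\mid\theta_0]\le CE[\rho^{2\gamma}\mid\theta_0]\le C\theta_0^{-8\gamma}$. Given $\theta_0$, reaching step 5 is independent of $\rho$. By Lemma 3, candidates with $\theta\le a$ contribute at most
$$CE\bigl[\varphi_a(\theta_0^2)\,\theta_0^{-8\gamma}\bigr]\le CE\theta_0^{2\sigma-8\gamma}<\infty.$$
This proves the claim.

The full length of a cycle has a heavier tail. For large $n$, the event $\frac12n^{-1/8}<\theta_0\le n^{-1/8}$ has probability at least $\varepsilon n^{-1/8}$. Given such a $\theta_0$, we have $\rho\ge\sqrt n$ with probability at least $\frac14$. Independently, by Lemma 3, a candidate with $\theta\ge b$ reaches step 5 with probability at least $\varepsilon n^{-\sigma'/4}$. By (7),
$$P\{\text{cycle length}>n\}\ge\varepsilon n^{-\gamma'}.$$

The cycles are i.i.d. and almost surely finite. The probability that none of the first $n$ is longer than $n^{1/\gamma}$ is at most $\exp(-\varepsilon n^{1-\gamma'/\gamma})$, which is summable. Thus the first $n$ cycles eventually last longer than $n^{1/\gamma}$, almost surely. On the other hand, since $EY^\gamma<\infty$ and $\gamma<1$, the Marcinkiewicz–Zygmund strong law gives
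$$Y_1+\dots+Y_{n+1}=o(n^{1/\gamma})\quad\text{almost surely}.$$
Every pull on an arm with $\theta\le a$ is counted in some $Y_j$, so the proportion of such pulls tends to 0. This holds for every $a\in(0,c)$, and the policy is optimal. ■

Theorem 3 covers the uniform distribution on $[0,c]$ for every $c$. It also covers the density proportional to $e^{-1/(c-\theta)}$ on $[0,c)$, for which all moments of $\xi$ are finite. Neither part of Theorem 2, therefore, holds without its proviso.

Now let $F$ be concentrated on $[\delta,1-\delta]$, with all moments of $\xi$ finite. No pushdown policy is optimal for $F$. Replace an arbitrarily small positive fraction of the arms by worse ones, uniform on $[0,\delta]$. The value of $c$ is unchanged, and the policy of Theorem 3 attains it.

For policies that keep their stack, we have not characterized the solvable distributions among those whose support reaches 0 or 1. We also do not know whether one counter can do the work of the stack in Theorem 3.
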